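\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,bm,amsfonts,amssymb}
\usepackage[colorlinks]{hyperref}

\def\x{{\sf x}}
\def\y{{\sf y}}
\def\hat{\widehat}
\def\Var{{\rm var}}
\def\Cov{{\rm cov}}
\def\tr{{\rm tr}}
\def\op{{\rm op}}
\def\R{{\mathbb R}}
\def\cF{{\cal F}}
\def\cS{{\cal S}}
\def\cV{{\cal V}}
\newcommand{\goes}{\rightarrow}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\title{A Gaussian Correlation Inequality for Studentized Statistics\\ and the Dimension Limit of Partitioned Variable Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When predictors are screened in subgroups, the overall error rate depends on how false selections in different subgroups are related. For normal statistics with known variances, the Gaussian correlation inequality says that independence is the worst case. It does not apply to sample correlations, because each predictor has its own variance estimate. In this article we prove a version that does. Consider any number of $t$-statistics with $\nu$ degrees of freedom, computed from normal data with any covariance matrix. If each of the events $A$ and $A'$ bounds some of their absolute values by thresholds at most $t$, then $P(A\cap A')\ge P(A)P(A')-80(t^2/\nu^{5/4})^{2/3}$. It follows that thresholds calibrated within subgroups can be combined as if the subgroups were independent, with vanishing error, for $\log p$ up to a constant multiple of $n\log n$. The order $n\log n$ is sharp: for a larger multiple, the false selections can have any joint distribution whatever. The results cover maximal correlations, multiple correlations and best subset fits. We also show that the thresholds can be computed from the data when $\log p=o(n)$.
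\end{abstract}

\section{Introduction}
In many scientific studies the number $p$ of predictors far exceeds the sample size $n$, and the analysis starts with variable screening. Consider the linear model
\begin{equation}\label{eq:model}
\y=\sum_{j=1}^p\beta_j\x_j+\ve .
\end{equation}
Sure independence screening~\cite{fan2008} keeps the predictors that have large absolute sample correlations with the response. Cheng, Huang and Huang~\cite{cheng2018} choose the cutoff as a quantile of the largest correlation that unimportant predictors would produce. For large $p$ they partition the predictors at random and apply such a threshold in each subgroup. Their bound on false selections is derived for $p=O(n^{2-\delta})$, and its binomial calculation treats the unimportant predictors as mutually independent. This leaves a basic question about partitioned screening. If every subgroup is calibrated on its own, can dependence between subgroups make a false selection more likely than it is under independence? And how large may $p$ be before this happens?

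For normal statistics with known variances it never happens. This is the inequality of \v{S}id\'ak~\cite{sidak1967} and Khatri~\cite{khatri1967} when each subgroup has one member, and Royen's Gaussian correlation inequality~\cite{royen2014} in general; see~\cite{jin2026} for applications to high dimensional testing. A sample correlation, however, is a monotone function of a $t$-statistic with its own denominator. Its acceptance region is not convex in the data.

Earlier work on separate denominators is of three kinds. Khatri~\cite{khatri1967} and \v{S}id\'ak~\cite{sidak1971} give product bounds over single $t$-statistics for special correlation structures. Product inequalities for moments of normal vectors and of Wishart matrices are proved in~\cite{edelmann2023,ouimet2026,wang2026}; these concern particular functions, such as powers of entries or of minors. Finally, one can replace the denominators by their limits and use anti-concentration of the maximum, as in the Gaussian approximation theory of~\cite{cck2017}. This elementary replacement needs $(\log p)^3=o(n)$. Wei~\cite{wei2026} treats separately Studentized tests under arbitrary covariance, but for the false discovery rate.

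We answer the question for normal predictors with an arbitrary covariance matrix. The contributions are the following.
\begin{enumerate}
\item We prove a Gaussian correlation inequality for Studentized statistics (Subsection~\ref{sec:gci}). Its error term involves neither the number of statistics nor their covariance. For any fixed correlation threshold below one, the error is $O(n^{-1/6})$.
\item We determine the order of the dimension limit for partitioned screening.
\begin{itemize}
\item For $\log p$ below a constant multiple of $n\log n$, independence between subgroups is asymptotically the worst case (Subsection~\ref{sec:partition}).
\item For $\log p$ slightly above $n\log n$, every joint distribution of the false selections can occur, and the Bonferroni bound cannot be improved (Subsection~\ref{sec:breakdown}).
\end{itemize}
\item We show that thresholds simulated from the observed predictors are consistent when $\log p=o(n)$ (Subsection~\ref{sec:data}).
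\end{enumerate}

Section~\ref{sec:method} states the results and Section~\ref{sec:examples} gives examples. Section~\ref{sec:conclusion} discusses what remains open. All proofs are in Section~\ref{sec:proof}.

\section{Method}\label{sec:method}
\subsection{A correlation inequality for Studentized statistics}\label{sec:gci}
Let $(z_j),(w_{1j}),\ldots,(w_{\nu j})$ be $\nu+1$ IID copies of a centered, jointly normal family of variables indexed by $j$. The variances are positive, and the covariance is otherwise arbitrary and may be singular. Put
\begin{equation}\label{eq:T}
T_j=\frac{z_j}{\left(\nu^{-1}\sum_{i=1}^\nu w_{ij}^2\right)^{1/2}} .
\end{equation}
An \emph{acceptance event of height $t$} is an event of the form
\[
A=\{|T_j|\le t_j \mbox{ for all } j\in J\},\qquad 0<t_j\le t,
\]
where $J$ is finite or countable. The family may include linear combinations of its members. By passing to a countable dense set, we can therefore also bound the $t$-statistics of all combinations in a subspace.

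\begin{thm}\label{thm:main}
Let $\nu\ge1$, and let $A$ and $A'$ be acceptance events of height $t$. Then
\begin{equation}\label{eq:main}
P(A\cap A')\ge P(A)P(A')-\Delta(t,\nu),
\end{equation}
where
\[
\Delta(t,\nu)=\min\left\{\frac{t^2}{\nu},\ 80\left(\frac{t^2}{\nu^{5/4}}\right)^{2/3}\right\}.
\]
\end{thm}

The threshold $t$ for a $t$-statistic corresponds to the threshold $r$ for a sample correlation, where $t^2/\nu=r^2/(1-r^2)$. So the first bound in $\Delta$ is useful when $r\goes0$. The second tends to zero whenever $t=o(\nu^{5/8})$, which allows every fixed $r<1$ and also some sequences $r\goes1$. An error term is needed for every $\nu$ and $t$; see Example 1.

The inequality extends to many events, with an error that depends on their total error rate and not on their number.

\begin{cor}\label{cor:many}
Let $A_1,\ldots,A_k$ be acceptance events of height $t$, and let $\lambda=\sum_{\ell}P(A_\ell^c)$. Then
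\[
P\left(\bigcap_{\ell=1}^kA_\ell\right)\ge\prod_{\ell=1}^kP(A_\ell)-2\lambda\sqrt{\Delta(t,\nu)} .
\]
\end{cor}

\noindent{\bf Remark}. Given the matrix $W=(w_{ij})$, Royen's theorem applies to the numerators. What remains is to bound $\Cov(P(A|W),P(A'|W))$ from below. The first bound in $\Delta$ comes from showing that $P(A|W)$ is Lipschitz in $W$ with constant $t/\sqrt\nu$. For larger $t$ this says nothing, and the sign of the covariance has to be examined. We reveal the rows of $W$ one at a time and show that each martingale increment is close to a quadratic form. The matrix of this form has only small negative eigenvalues, and most of its Frobenius norm is carried by few eigenvalues. Two such matrices cannot have a substantially negative inner product. The geometric inputs are the bounds of Ball~\cite{ball1993} and Nazarov~\cite{nazarov2003} on the Gaussian perimeter of convex sets.

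\subsection{Screening with random partitioning}\label{sec:partition}
Since our concern is false selection, we look only at subgroups of unimportant predictors. Throughout the rest of Section~\ref{sec:method} we assume the following.

\medskip\noindent
{\sf Null condition}. The $n$ observations of $(\x_1,\ldots,\x_p)$ are IID normal vectors with positive variances. They are independent of the response vector $Y_n$, which is almost surely not constant.

\medskip
No distribution is assumed for $Y_n$. It may, for instance, be the vector of residuals from a regression on other predictors that are independent of $\x_1,\ldots,\x_p$.

Given $Y_n$, choose an orthonormal basis of the vectors in $\R^n$ with zero sum, with its first element proportional to the centered response. In this basis the centered predictors have coordinates $z_j,w_{1j},\ldots,w_{\nu j}$ as in Subsection~\ref{sec:gci}, with $\nu=n-2$. The sample correlation $r_j$ between $Y_n$ and $\x_j$ satisfies $r_j^2/(1-r_j^2)=T_j^2/\nu$. For a set $S$ of predictors, let $R^2(S)$ be the squared multiple correlation of $Y_n$ with $S$. It is the largest squared correlation of $Y_n$ with a linear combination of $S$. Hence $\{R^2(S)\le\tau\}$ is an acceptance event of height $\{\nu\tau/(1-\tau)\}^{1/2}$.

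\noindent\rule{\textwidth}{1pt}
{\bf Subgroup Screening.} Let $\alpha\in(0,1)$ and $1\le m\le n-2$ be given.
\begin{enumerate}\itemsep=0pt
\renewcommand{\labelenumi}{(\theenumi)}
\item Partition the predictors into $\Pi_1,\ldots,\Pi_k$, either in a fixed way or at random independently of the data. Choose levels $\alpha_\ell\in(0,1)$ with $\prod_\ell(1-\alpha_\ell)=1-\alpha$.
\item For each $\ell$, take a pre-specified list $\cS_\ell$ of nonempty subsets of $\Pi_\ell$, each of size at most $m$. Compute $M_\ell=\max_{S\in\cS_\ell}R^2(S)$.
\item Let $G_\ell$ be the CDF of $M_\ell$ under the null condition, and let $\tau_\ell=G_\ell^{-1}(1-\alpha_\ell)$. Retain $\Pi_\ell$ if $M_\ell>\tau_\ell$.
\end{enumerate}
\vspace{-0.3cm}\rule{\textwidth}{1pt}

All probabilities below are conditional on the partition. The CDF $G_\ell$ is continuous and depends only on the correlations within $\Pi_\ell$. If the subgroups are independent, the probability that none is retained is exactly $1-\alpha$.

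\begin{thm}\label{thm:screen}
Fix $\alpha,\gamma\in(0,1)$ and $\ve\in(0,1/8)$. Assume the null condition, $m\le\gamma n$ and
\begin{equation}\label{eq:size}
\max_{1\le\ell\le k}\log\frac{|\cS_\ell|}{\alpha_\ell}\le\left(\frac18-\ve\right)(n-m)\log n .
\end{equation}
Then for every covariance matrix and every $k$,
\[
P(\mbox{no subgroup is retained})\ge1-\alpha-Cn^{-\ve/3},
\]
where $C$ depends only on $\alpha$, $\gamma$ and $\ve$.
\end{thm}

\subsection{Thresholds computed from the data}\label{sec:data}
The CDF $G_\ell$ is usually unknown. It can be estimated by keeping the predictors fixed and replacing $Y_n$ by an auxiliary standard normal vector. Let $\hat G_\ell$ be the conditional CDF of the resulting $M_\ell$ given the predictors. This is the rotation version~\cite{langsrud2005} of the resampling method in~\cite{westfall1993}. Unlike the resampling in~\cite{cheng2018}, it preserves the correlations within the subgroup.

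In the notation of~(\ref{eq:T}), let $X$ be the array with rows $(z_j),(w_{1j}),\ldots,(w_{\nu j})$. For an event $A$ determined by $X$, put
\[
\hat P(A)=\int 1_A(OX)\,dO,
\]
where $dO$ is the Haar probability measure on the orthogonal matrices of order $\nu+1$. Then $E\hat P(A)=P(A)$ and $\hat G_\ell(\tau)=\hat P(M_\ell\le\tau)$.

\begin{thm}\label{thm:data}
For every acceptance event $A$ of height $t$,
\[
E\{\hat P(A)-P(A)\}^2\le\frac{8(1+t)}{\sqrt\nu}.
\]
\end{thm}

\begin{cor}\label{cor:data}
Assume the null condition. Let $k$ and $\alpha_1,\ldots,\alpha_k$ be fixed, and let $m+\max_\ell\log|\cS_\ell|=o(n)$. Then $\sup_\tau|\hat G_\ell(\tau)-G_\ell(\tau)|\goes0$ in probability for each $\ell$. If $\tau_\ell$ is replaced by $\hat G_\ell^{-1}(1-\alpha_\ell)$, then
\[
\liminf_{n\goes\infty}P(\mbox{no subgroup is retained})\ge1-\alpha .
\]
\end{cor}

\subsection{Breakdown for very large $p$}\label{sec:breakdown}
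The next theorem shows that the order $n\log n$ in~(\ref{eq:size}) cannot be raised.

\begin{thm}\label{thm:break}
Fix $k\ge2$ and $\ve>0$. Let $\pi$ be any probability distribution on the subsets of $\{1,\ldots,k\}$ such that $\alpha_\ell=\pi\{I:\ell\in I\}$ lies in $(0,1)$ for each $\ell$. For all large $n$ there are $p$ predictors satisfying the null condition, with
\[
\log p\le(1+\ve)n\log n,
\]
and a partition of them with the following property. If $\cS_\ell$ consists of the single predictors in $\Pi_\ell$, then the random set $\{\ell:M_\ell>\tau_\ell\}$ converges in distribution to $\pi$.
\end{thm}

In particular, when $\sum_\ell\alpha_\ell\le1$, the false selections can be asymptotically mutually exclusive. Take two subgroups, each at the level $0.5$ used in~\cite{cheng2018}. Under~(\ref{eq:size}) the probability of no false selection is at least $1/4-o(1)$. In the range of Theorem~\ref{thm:break} it can tend to zero.

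\section{Examples}\label{sec:examples}
\noindent{\bf Example 1 (the exact inequality is false).} Fix $\nu\ge1$ and $t>0$. Let $z\in\R^{\nu+1}$ and the $\nu\times(\nu+1)$ matrix $W$ have IID $N(0,1)$ entries. To each unit vector $v$ attach the statistic $\sqrt\nu\ip zv/|Wv|$. Let $A$ and $A'$ be the events that its absolute value is at most $t$ on dense subsets of $\{v:v_1^2\ge1/2\}$ and of $\{v:v_1^2\le1/2\}$, respectively.

The matrix $W$ has a unit kernel vector $\xi$. On $A\cap A'$ we must have $\ip z\xi=0$, so $P(A\cap A')=0$. On the other hand, $A$ occurs if $\xi_1^2<1/2$ and $|z|$ is small enough, and similarly for $A'$. Thus $P(A)P(A')>0$. The strict inequality $P(A\cap A')<P(A)P(A')$ persists for large finite sets of vectors $v$.

\medskip\noindent{\bf Example 2 (maximal correlation).} Let $\cS_\ell$ consist of single predictors and take equal levels, so that $\alpha_\ell\ge\alpha/k$. Then~(\ref{eq:size}) holds if $\log(k\max_\ell|\Pi_\ell|/\alpha)\le(1/8-\ve)(n-1)\log n$. For subgroups of equal size, this is a condition on $\log p$ alone.

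\medskip\noindent{\bf Example 3 (multiple correlation).} Let $\cS_\ell=\{\Pi_\ell\}$, where $|\Pi_\ell|\le\gamma n$ and the covariance within $\Pi_\ell$ is nonsingular. Then $\tau_\ell$ is a beta quantile and nothing has to be estimated. Theorem~\ref{thm:screen} justifies the \v{S}id\'ak correction for these $F$-tests asymptotically, even when the subgroup sizes are proportional to $n$. Corollary~\ref{cor:many} does the same for Hotelling's $T^2$ tests on blocks of a mean vector, since $T^2$ is the largest squared $t$-statistic over a subspace.

\medskip\noindent{\bf Example 4 (best subsets).} Let $\cS_\ell$ consist of all subsets of size $m$. Then $M_\ell$ is the square of the maximum spurious correlation of Fan, Shao and Zhou~\cite{fan2018}. Corollary~\ref{cor:data} shows that its distribution is estimated consistently when $m\log p=o(n)$. The bootstrap theory in~\cite{fan2018} allows non-normal predictors, but it needs a higher power of $m\log p$ to be small compared with $n$.

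\section{Concluding remarks}\label{sec:conclusion}
We have shown that the Gaussian correlation inequality survives Studentization up to a dimension-free error. For partitioned screening, independence between subgroups is asymptotically the worst case until $\log p$ reaches the order $n\log n$, and at that order any dependence becomes possible.

Several points remain open. The constants $1/8$ in Theorem~\ref{thm:screen} and $1$ in Theorem~\ref{thm:break} do not match, and we do not claim that the rates in Theorems~\ref{thm:main} and~\ref{thm:data} are optimal. The partition in Theorem~\ref{thm:break} is chosen deliberately, and a uniformly random partition may behave better. Thresholds computed from the data are covered only for a fixed number of subgroups and in the smaller range of Corollary~\ref{cor:data}. Finally, the results concern one screening step, and the proofs rely on the rotation invariance of normal samples.

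\section{Proofs}\label{sec:proof}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_\op$ for the Frobenius and operator norms. The following published results are used.
\begin{itemize}
\item Royen~\cite{royen2014}. A centered Gaussian measure $\mu$ satisfies $\mu(K\cap K')\ge\mu(K)\mu(K')$ for closed symmetric convex sets $K$ and $K'$.
\item Ball~\cite{ball1993}. The integral of the standard normal density over the boundary of a convex body in $\R^r$ is at most $4r^{1/4}$. This extends to unbounded polyhedra by intersecting them with large cubes.
\item Pr\'ekopa~\cite{prekopa1973}. Marginals of log-concave functions are log-concave.
\item The Gaussian Poincar\'e inequality, $\Var(g)\le E|\nabla g|^2$ for a Lipschitz function $g$ of a standard normal vector.
\item The Chevet--Gordon bound~\cite[Proposition 10.1]{halko2011}. If $Y$ is a standard normal matrix with $L$ rows and $N$ is fixed, then $E\|YN\|_\op\le\sqrt L\|N\|_\op+\|N\|_F$.
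\end{itemize}

\subsection{Preliminary lemmas}\label{sec:prelim}
In Theorems~\ref{thm:main} and~\ref{thm:data} we may assume that the index sets are finite, by monotone convergence. We may assume unit variances, by scale invariance. We may also assume that the covariance is nonsingular. Indeed, adding independent noise of vanishing variance changes the indicator of an acceptance event with vanishing probability, because $P(|T_j|=t_j)=0$. Averaging over rotations is a contraction in $L^2$, so $\hat P(A)$ converges as well.

We can then write $z_j=\ip z{v_j}$ and $(w_{ij})_{i\le\nu}=Wv_j$. Here $z\in\R^d$ and the $\nu\times d$ matrix $W$ have IID $N(0,1)$ entries, $d\ge2$, and the $v_j$ are linearly independent unit vectors. Put $c=t/\sqrt\nu$ and $c_j=t_j/\sqrt\nu\le c$.

Fix an acceptance event $A$ with index set $J$. For $b\in[0,\infty)^J$, let
\[
K(b)=\{x\in\R^d:|\ip x{v_j}|\le b_j\mbox{ for all }j\in J\},\qquad\Gamma(b)=P\{z\in K(b)\}.
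\]
The function $\Gamma$ is smooth, with bounded derivatives. For positive $b$, the derivative $s_j=\partial\Gamma/\partial b_j$ is the integral of the normal density over the two facets of $K(b)$ with normals $\pm v_j$.

\begin{lem}\label{lem:facet}
Let $b\in(0,\infty)^J$.
\begin{enumerate}\itemsep=0pt
\renewcommand{\labelenumi}{(\roman{enumi})}
\item $\sum_js_j|Uv_j|\le\|U\|_F$ for every matrix $U$ with $d$ columns.
\item $\sum_js_j|Hv_j|\le4r^{1/4}$ for every orthogonal projection $H$ of rank $r\ge1$.
\item $\sum_js_j/(1+b_j)\le1-\Gamma(b)$ and $\sum_js_j/b_j\le1/\Gamma(b)$.
\end{enumerate}
\end{lem}

\begin{proof}
Slice $K(b)$ by the translates of the range of $H$. By the coarea formula, $\sum_js_j|Hv_j|$ is the average of the Gaussian perimeters of the slices, taken over a standard normal vector in the kernel of $H$. For $r\ge2$, Ball's theorem gives (ii). For $r=1$ a slice has at most two boundary points. This gives (ii) and, more precisely,
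\[
\sum_js_j|\ip a{v_j}|\le\sqrt{2/\pi}\,|a|\qquad\mbox{for all }a\in\R^d .
\]
Apply this with $a=U^\top g$, where $g$ is standard normal. Since $E|\ip g{Uv_j}|=\sqrt{2/\pi}\,|Uv_j|$, we get $\sum_js_j|Uv_j|\le E|U^\top g|\le\|U\|_F$. This is (i).

For (iii) we use Nazarov's argument~\cite{nazarov2003}. Attach to each point in the relative interior of a facet its outer normal ray. These rays are disjoint and lie outside $K(b)$. The rays from the facets with normals $\pm v_j$ have Gaussian measure
\[
s_j\int_0^\infty e^{-b_ju-u^2/2}\,du\ge\frac{s_j}{1+b_j}.
\]
Summing gives the first bound. Also $b_j\ge P(|z_j|\le b_j)\ge\Gamma(b)$, so $1/b_j\le(1+1/\Gamma)/(1+b_j)$. Hence $\sum_js_j/b_j\le(1+1/\Gamma)(1-\Gamma)\le1/\Gamma$.
\end{proof}

From now on let $b_j=c_j|Wv_j|$. For $\eta>0$ define
\[
f(W)=P(A|W)=\Gamma(b),\qquad h(W)=\sqrt{f(W)^2+\eta^2},\qquad\Lambda=3c^2/\eta .
\]
Both $f$ and $h$ are Lipschitz and depend on $W$ only through $W^\top W$. They are smooth wherever all $Wv_j$ are nonzero, and the next lemma refers to such points.

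\begin{lem}\label{lem:h}
\begin{enumerate}\itemsep=0pt
\renewcommand{\labelenumi}{(\roman{enumi})}
\item $\|\nabla f\|_F\le c$ and $\|\nabla h\|_F\le c$.
\item The singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $\nabla h$ satisfy, for every integer $r\ge0$,
\[
\sum_{q\le r}\sigma_q\le4cr^{1/4},\qquad\sum_{q>r}\sigma_q^2\le\frac{48c^2}{\sqrt{r+1}} .
\]
\item As a function of one row $y$ of $W$, $h$ satisfies $\ip y{\nabla_yh}\ge0$. Moreover, $\sum_e\partial_e^2h\le\Lambda$ for every orthonormal family of directions $e$ in that row.
\end{enumerate}
\end{lem}

\begin{proof}
We have
\begin{equation}\label{eq:grad}
\nabla f=\sum_js_jc_j\frac{Wv_j}{|Wv_j|}v_j^\top,\qquad\nabla h=\frac fh\,\nabla f .
\end{equation}
Thus $\ip{\nabla f}U\le c\sum_js_j|Uv_j|$ for every $U$, and (i) follows from Lemma~\ref{lem:facet}(i).

Next take $U$ to be the partial isometry formed from the leading $r$ pairs of singular vectors. Then $|Uv_j|=|Hv_j|$ for a projection $H$ of rank at most $r$, and Lemma~\ref{lem:facet}(ii) gives the first bound in (ii). It implies $\sigma_q\le4cq^{-3/4}$. The second bound follows from $\sum_{q>r}q^{-3/2}\le3(r+1)^{-1/2}$.

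By~(\ref{eq:grad}), $\ip y{\nabla_yf}=\sum_js_jc_j\ip y{v_j}^2/|Wv_j|\ge0$. For the last claim write $f=F(S)$ with $S=W^\top W$. The function $F$ is defined on the open convex set of symmetric matrices with $v_j^\top Sv_j>0$ for all $j$. The set
\[
\{(x,S):\ip x{v_j}^2\le c_j^2v_j^\top Sv_j\mbox{ for all }j\in J\}
\]
is convex, so $F$ is log-concave by Pr\'ekopa's theorem. Its gradient is
\[
\nabla F=\sum_j\frac{s_jc_j^2}{2b_j}v_jv_j^\top .
\]
This matrix is positive semidefinite, and $2\,\tr\nabla F\le c^2/f$ by Lemma~\ref{lem:facet}(iii).

Replacing $y$ by $y+ue$ adds $u(ye^\top+ey^\top)+u^2ee^\top$ to $S$. Concavity of $\log F$ therefore gives $\partial_e^2\log f\le2e^\top(\nabla F)e/f$. Equivalently,
\[
\partial_e^2f\le2e^\top(\nabla F)e+(\partial_ef)^2/f .
\]
Summing over $e$ and using (i), we obtain $\sum_e\partial_e^2f\le2c^2/f$. Finally,
\[
\sum_e\partial_e^2h=\frac fh\sum_e\partial_e^2f+\frac{\eta^2}{h^3}\sum_e(\partial_ef)^2\le\frac{2c^2}\eta+\frac{c^2}\eta=\Lambda .\qedhere
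\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Define $f'$ and $h'$ from $A'$ in the same way, with the same $c$ and $\eta$. Primes on other symbols in this subsection also refer to $A'$. The main step is the following estimate.

\begin{prop}\label{prop:cov}
If $\nu\ge2$ and $\Lambda\ge1$, then
\[
\Cov(h,h')\ge-44\,c\sqrt\Lambda\,\nu^{-1/4}-3c^2\nu^{-1}\log\nu .
\]
\end{prop}

\begin{proof}
Let $w_1,\ldots,w_\nu$ be the rows of $W$, and let $\cF_i$ be generated by the first $i$ of them. When $i$ is fixed, we write $E_*$ for expectation given $\cF_{i-1}$. We also write $L=\nu-i+1$, and we let $Y$ be the $L\times d$ matrix with rows $w_i,\ldots,w_\nu$. Note that $h$ is unchanged when $Y$ is multiplied on the left by an orthogonal matrix.

\medskip\noindent{\it Step 1: the martingale increments.} Put
\[
D_i=E(h|\cF_i)-E_*h,\qquad B_i=\tfrac12E_*\{h\,(w_iw_i^\top-I)\}.
\]
Given $\cF_{i-1}$, $D_i$ is an even function of $w_i$ with mean zero. Its Hermite component of degree two is $Q_i=w_i^\top B_iw_i-\tr B_i$. The remainder $R_i=D_i-Q_i$ contains only degrees four and higher. Since $E_*(Q_iQ_i')=2\tr(B_iB_i')$,
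\begin{equation}\label{eq:decomp}
\Cov(h,h')=2\sum_iE\,\tr(B_iB_i')+\sum_iE(R_iR_i').
\end{equation}
The values of $h$ lie in an interval of length one. So, with $\beta_i^2=E\|B_i\|_F^2$,
\begin{equation}\label{eq:beta}
\sum_i\beta_i^2\le\tfrac12\Var(h)\le\tfrac18 .
\end{equation}
Exchangeability of the rows of $Y$ and Gaussian integration by parts give
\begin{equation}\label{eq:B}
2LB_i=E_*\{h\,(Y^\top Y-LI)\}=E_*(Y^\top\nabla_Yh).
\end{equation}

\medskip\noindent{\it Step 2: the remainders are small.} Given $\cF_{i-1}$, write $R_i=R(w_i)$. By rotation invariance, $E_*\{hR(Y^\top\theta)\}=E_*R_i^2$ for every unit vector $\theta\in\R^L$. Let $\bar R(Y)$ be the average of $R(Y^\top\theta)$ over uniform $\theta$. Then $E_*\bar R=0$ and $E_*(h\bar R)=E_*R_i^2$.

The standard normal vectors $Y^\top\theta$ and $Y^\top\tilde\theta$ have cross-covariance $\ip\theta{\tilde\theta}I$. This correlation multiplies the Hermite component of degree $q$ by $\ip\theta{\tilde\theta}^q$. Only $q\ge4$ occurs in $R$, so for independent uniform $\theta$ and $\tilde\theta$,
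\[
E_*\bar R^2\le E\ip\theta{\tilde\theta}^4\,E_*R_i^2=\frac{3E_*R_i^2}{L(L+2)} .
\]
The Cauchy--Schwarz inequality now gives
\[
E_*R_i^2\le\frac{3\,\Var(h|\cF_{i-1})}{L(L+2)} .
\]
By the Poincar\'e inequality, exchangeability and Lemma~\ref{lem:h}(i),
\[
E\,\Var(h|\cF_{i-1})\le E\|\nabla_Yh\|_F^2\le c^2L/\nu .
\]
Therefore
\begin{equation}\label{eq:R}
\sum_iER_i^2\le\frac{3c^2}\nu\sum_{L=1}^\nu\frac1{L+2}\le\frac{3c^2\log\nu}\nu .
\end{equation}

\medskip\noindent{\it Step 3: the negative eigenvalues of $B_i$ are small.} We show that for all unit vectors $a$,
\begin{equation}\label{eq:neg}
a^\top B_ia\ge-\frac\Lambda{2L}.
\end{equation}
By continuity we may assume that $a$ is not parallel to any $v_j$. Let $\psi(u)$ be the conditional mean of $h$ given $\cF_{i-1}$ and $|Ya|=u$. Rotate $Y$ so that $Ya$ points along the first coordinate axis. This shows that $\psi(u)$ is the mean of $h$ when the rows of $Y$ are
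\[
y=ua+g_1,\quad g_2,\ \ldots,\ g_L,
\]
where $g_1,\ldots,g_L$ are independent standard normal vectors in $a^\perp$.

Since $\nu\ge2$, almost surely no $v_j$ is orthogonal to all the rows of $W$ other than $y$. Given those rows, $h$ is smooth in $y$ with bounded first and second derivatives. Integration by parts in $g_1$ and Lemma~\ref{lem:h}(iii) give
\[
u\frac{d\psi}{du}=E_*\ip y{\nabla_yh}-E_*\ip{g_1}{\nabla_yh}\ge-E_*\sum_e\partial_e^2h\ge-\Lambda,
\]
where $e$ runs over an orthonormal basis of $a^\perp$. Now $u=|Ya|$ has the $\chi_L$ distribution. By~(\ref{eq:B}) and one more integration by parts,
\[
2L\,a^\top B_ia=E_*\{(u^2-L)\psi(u)\}=E_*\left(u\frac{d\psi}{du}\right)\ge-\Lambda .
\]

\medskip\noindent{\it Step 4: pairing with a matrix of small operator norm.} Let $N$ be a symmetric $\cF_{i-1}$-measurable matrix with $\|N\|_\op\le\Lambda/(2L)$ and $E\|N\|_F^2\le\beta_i^2$. We show that
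\begin{equation}\label{eq:pair}
E\,\tr(NB_i')\le\frac{c\sqrt\Lambda}{2\sqrt\nu}\left(4L^{-3/4}+11\beta_iL^{-1/4}\right).
\end{equation}
By~(\ref{eq:grad}), $\nabla h'$ is $W$ times a matrix that depends only on $W^\top W$. So its singular values $\sigma_q$, and an orthonormal basis $u_1,\ldots,u_d$ of right singular vectors, can be chosen as measurable functions of $W^\top W$. Given $W^\top W$, the vector $(\nabla h')u_q$ is uniform on the sphere of radius $\sigma_q$ in $\R^\nu$. Its last $L$ coordinates form the vector $\zeta_q=(\nabla_Yh')u_q$. Hence
\[
E(|\zeta_q|^2\,|\,W^\top W)=\sigma_q^2L/\nu .
\]
Let $r=\lfloor L/\Lambda^2\rfloor$. By~(\ref{eq:B}), $2L\,E\,\tr(NB_i')=E\ip{\nabla_Yh'}{YN}$, and
\begin{equation}\label{eq:split}
\ip{\nabla_Yh'}{YN}=\sum_q\ip{\zeta_q}{YNu_q}\le\|YN\|_\op\sum_{q\le r}|\zeta_q|+\|YN\|_F\Big(\sum_{q>r}|\zeta_q|^2\Big)^{1/2}.
\end{equation}

We bound the $L^2$ norm of each of the four factors. Lemma~\ref{lem:h}(ii) and Minkowski's inequality, applied given $W^\top W$, yield
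\begin{align*}
\Big\|\sum_{q\le r}|\zeta_q|\Big\|_{L^2}&\le4c\sqrt{L/\nu}\;L^{1/4}\Lambda^{-1/2},\\
\Big\|\Big(\sum_{q>r}|\zeta_q|^2\Big)^{1/2}\Big\|_{L^2}&\le7c\sqrt{L/\nu}\;L^{-1/4}\Lambda^{1/2}.
\end{align*}
The matrix $Y$ is independent of $N$, so $E\|YN\|_F^2\le L\beta_i^2$. Given $N$, the mean of $\|YN\|_\op$ is controlled by the Chevet--Gordon bound, and its variance is at most $\|N\|_\op^2$ by the Poincar\'e inequality. Thus
\[
\left(E\|YN\|_\op^2\right)^{1/2}\le(\sqrt L+1)\frac\Lambda{2L}+\beta_i\le\frac\Lambda{\sqrt L}+\beta_i .
\]
Take expectations in~(\ref{eq:split}) and apply the Cauchy--Schwarz inequality to each product. Since $\Lambda\ge1$,
\[
2L\,E\,\tr(NB_i')\le c\sqrt{\Lambda L/\nu}\left(4L^{-1/4}+11\beta_iL^{1/4}\right),
\]
which is~(\ref{eq:pair}).

\medskip\noindent{\it Step 5: summation.} Write $B=B_+-B_-$ for the decomposition of a symmetric matrix into positive and negative parts. Then
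\[
\tr(B_iB_i')\ge-\tr(B_{i-}B_{i+}')-\tr(B_{i-}'B_{i+}).
\]
Let $H$ project onto the range of $B_{i+}'$, and put $N=HB_{i-}H$. Then $\tr(B_{i-}B_{i+}')=\tr(NB_i')$. By~(\ref{eq:neg}), $N$ satisfies the hypotheses of Step 4. We have $\sum_LL^{-3/4}\le4\nu^{1/4}$, and by~(\ref{eq:beta}),
\[
\sum_i\beta_iL^{-1/4}\le\Big(\frac18\sum_{L=1}^\nu L^{-1/2}\Big)^{1/2}\le\frac{\nu^{1/4}}2 .
\]
Summing~(\ref{eq:pair}) therefore gives
\[
\sum_iE\,\tr(B_{i-}B_{i+}')\le11c\sqrt\Lambda\,\nu^{-1/4}.
\]
The same bound holds with $h$ and $h'$ interchanged. Substitute these bounds in~(\ref{eq:decomp}), and control the last sum there by~(\ref{eq:R}) and the Cauchy--Schwarz inequality. This proves the proposition.
\end{proof}

We now prove the theorem. Given $W$, the events $A$ and $A'$ require $z$ to lie in symmetric convex sets. By Royen's theorem,
\[
P(A\cap A')\ge E(ff')=P(A)P(A')+\Cov(f,f').
\]
Lemma~\ref{lem:h}(i) and the Poincar\'e inequality give
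\begin{equation}\label{eq:varf}
\Var(f)\le c^2,\qquad\Var(f')\le c^2 .
\end{equation}
Hence $\Cov(f,f')\ge-c^2=-t^2/\nu$, which is the first bound.

For the second bound, put $\rho=c^2\nu^{-1/4}=t^2/\nu^{5/4}$ and $\eta=\rho^{2/3}$. If $\rho\ge1$ there is nothing to prove. If $c^2\le\eta$, the first bound suffices. So assume $\rho<1$ and $c^2>\eta$. Then $\nu\ge2$ and $\Lambda\ge3$, and Proposition~\ref{prop:cov} gives
\[
\Cov(h,h')\ge-44\sqrt3\,\rho\,\eta^{-1/2}-3\rho\,\nu^{-3/4}\log\nu\ge-78\rho^{2/3}.
\]
Here we used $\nu^{-3/4}\log\nu\le1/2$. Finally, $h-f$ and $h'-f'$ take values in $[0,\eta]$, so their standard deviations are at most $\eta/2$. Those of $f$ and $h'$ are at most $1/2$. Thus $|\Cov(f,f')-\Cov(h,h')|\le\eta/2$, and $\Cov(f,f')\ge-80\rho^{2/3}$. \qed

\subsection{Proof of Corollary~\ref{cor:many}}
Write $\Delta=\Delta(t,\nu)$, $\eta=\sqrt\Delta$ and $a_\ell=P(A_\ell^c)$. We arrange the events in batches. An event with $a_\ell\ge\eta$ forms a batch by itself. The other events are added one at a time to a batch until the sum of their $a_\ell$ reaches $\eta$, and then a new batch is started. These merged batches have sums below $2\eta$, and only the last can have a sum below $\eta$. So there are at most $\lambda/\eta+1$ batches.

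The intersection of the events in a batch is an acceptance event of height $t$. By repeated use of Theorem~\ref{thm:main}, $P(\bigcap_\ell A_\ell)$ is at least the product of the batch probabilities minus $\lambda\Delta/\eta$.

Consider a merged batch with sum $x$. Its probability is at least $1-x$, whereas the product of the corresponding $1-a_\ell$ is at most $e^{-x}\le1-x+x^2/2$. The shortfall is at most $x^2/2\le\eta x$. All factors lie in $[0,1]$, so the product of the batch probabilities is at least $\prod_\ell(1-a_\ell)-\eta\lambda$. The two errors add up to $2\lambda\sqrt\Delta$. \qed

\subsection{Proof of Theorem~\ref{thm:screen}}
Let $S\in\cS_\ell$ have a covariance matrix of rank $m'\le m$. Then $R^2(S)/\{1-R^2(S)\}$ is distributed as $U/V$, where $U\sim\chi^2(m')$ and $V\sim\chi^2(n-1-m')$ are independent. Since $P(U>c^2V)\le Ee^{(U-c^2V)/4}$, the union bound gives, for every $c>0$,
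\begin{equation}\label{eq:tail}
P\left(\frac{M_\ell}{1-M_\ell}>c^2\right)\le|\cS_\ell|\,2^{m/2}\left(1+\frac{c^2}2\right)^{-(n-1-m)/2}.
\end{equation}
Take $c^2=2n^{1/4-\ve}$. By~(\ref{eq:size}), the logarithm of the right side is at most
\[
\log\alpha_\ell-\frac\ve2(n-m)\log n+\frac18\log n+\frac m2\log2 .
\]
This is below $\log\alpha_\ell$ once $n$ exceeds a constant depending on $\gamma$ and $\ve$. For such $n$ we have $\tau_\ell/(1-\tau_\ell)\le c^2$. So every $\{M_\ell\le\tau_\ell\}$ is an acceptance event of height $t=c\sqrt\nu$, and $\Delta(t,\nu)=O(n^{-2\ve/3})$. Corollary~\ref{cor:many} applies with $\lambda=\sum_\ell\alpha_\ell\le-\log(1-\alpha)$. Smaller $n$ are covered by enlarging $C$. \qed

\subsection{Proofs of Theorem~\ref{thm:data} and Corollary~\ref{cor:data}}
We use the notation of Subsection~\ref{sec:prelim}, and $X$ now denotes the standard normal matrix with rows $z,w_1,\ldots,w_\nu$. The bound is trivial for $c>1$, so assume $c\le1$. Let $g=1_A$, and let $g_q$ be its Hermite component of degree $q$. Let ${\cal R}$ denote averaging over left rotations of $X$, and let $E_z$ denote integration over $z$. Both are orthogonal projections in $L^2$ that preserve Hermite degrees. We have $\hat P(A)={\cal R}g$ and $f=E_zg$. Below, $\|\cdot\|$ is the $L^2$ norm.

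A Hermite monomial of degree $q$ involves at most $q$ rows. So a function $\phi$ of degree $q$ that is symmetric in the rows satisfies
\[
\|(I-E_z)\phi\|^2\le\min\{1,q/(\nu+1)\}\|\phi\|^2 .
\]
Take $\phi={\cal R}(I-E_z)g_q$. Then $\|\phi\|^2=\ip{g_q}{(I-E_z)\phi}$, and hence $\|\phi\|^2\le\min\{1,q/(\nu+1)\}\|g_q\|^2$.

Let $\tilde X$ be a standard normal matrix whose entries have correlation $e^{-1/(\nu+1)}$ with those of $X$. Since $\min(1,x)\le1.6(1-e^{-x})$,
\[
\|{\cal R}(g-f)\|^2\le1.6\sum_q\left(1-e^{-q/(\nu+1)}\right)\|g_q\|^2=0.8\,P\{g(X)\ne g(\tilde X)\}.
\]
Also $\Var({\cal R}f)\le c^2$ by~(\ref{eq:varf}). Therefore
\begin{equation}\label{eq:ns}
\Var\{\hat P(A)\}\le2c^2+1.6\,P\{g(X)\ne g(\tilde X)\}.
\end{equation}

We bound the last probability by a Gaussian perimeter, following Ledoux~\cite{ledoux1994}; see also~\cite{kos2008}. Put
\[
\Theta(X)=\max_{j\in J}\left\{|\ip z{v_j}|-\min(c_j|Wv_j|,2t)\right\},\qquad A_0=\{\Theta\le0\}\subset A .
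\]
On $A\setminus A_0$, the index $j$ that maximizes $|\ip z{v_j}|$ satisfies $|Wv_j|^2>4\nu$. This index depends only on $z$, so $P(A\setminus A_0)\le P\{\chi^2(\nu)>4\nu\}\le e^{-\nu/2}$.

The function $\Theta$ is Lipschitz with constant $\sqrt{1+c^2}\le\sqrt2$. By Lemma~\ref{lem:facet}(iii), $\sum_js_j\le1+\max_jb_j$ for any positive $b$. Applying this given $W$, we get $P(0<\Theta\le u)\le u(1+2t+u)$ for $u>0$. So $\phi_u=\min\{1,\max(0,\Theta/u)\}$ satisfies
\[
E\|\nabla\phi_u\|_F\le\sqrt2(1+2t+u).
\]
Write $\tilde X=X\cos\omega+X^\circ\sin\omega$, where $X^\circ$ is an independent copy of $X$. Since $\cos\omega=e^{-1/(\nu+1)}$, we have $\omega\le\sqrt{2/\nu}$. Along the circular arc from $X$ to $\tilde X$, position and velocity are independent standard normal matrices. Hence
\[
E|\phi_u(X)-\phi_u(\tilde X)|\le\omega\sqrt{2/\pi}\,E\|\nabla\phi_u\|_F .
\]
As $u\downarrow0$, $\phi_u$ tends to $1-1_{A_0}$. We conclude that
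\[
P\{g(X)\ne g(\tilde X)\}\le\frac{1.6(1+2t)}{\sqrt\nu}+2e^{-\nu/2}\le\frac{3+3.2t}{\sqrt\nu}.
\]
Since $c^2\le c=t/\sqrt\nu$, Theorem~\ref{thm:data} follows from~(\ref{eq:ns}). \qed

\medskip
For Corollary~\ref{cor:data}, note that the right side of~(\ref{eq:tail}) tends to zero for every fixed $c>0$. Thus $G_\ell^{-1}(u)\goes0$ for each $u\in(0,1)$, and the event $\{M_\ell\le G_\ell^{-1}(u)\}$ has height $o(\sqrt\nu)$. By Theorem~\ref{thm:data}, $\hat G_\ell(G_\ell^{-1}(u))\goes u$ in probability. Monotonicity and a finite grid of values $u$ give uniform convergence.

Now fix a small $\delta>0$. With probability tending to one, $\hat G_\ell^{-1}(1-\alpha_\ell)\ge G_\ell^{-1}(1-\alpha_\ell-\delta)$ for every $\ell$. By Theorem~\ref{thm:main}, the probability that no subgroup is retained is at least $\prod_\ell(1-\alpha_\ell-\delta)-o(1)$. Let $\delta\downarrow0$. \qed

\subsection{Proof of Theorem~\ref{thm:break}}
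Let $\nu=n-2$, $\delta=\ve/3$ and $c=\nu^{1/2+\delta}$. Let $\cV$ be a $\nu^{-1-2\delta}$-net of the unit sphere in $\R^{\nu+1}$ with at most $(3\nu^{1+2\delta})^{\nu+1}$ points. Partition $[0,\infty)$ into intervals $C_I$, one for each $I\subset\{1,\ldots,k\}$, such that $P\{|N(0,1)|\in C_I\}=\pi(I)$. The \emph{type} of a unit vector $v$ is the set $I$ with $\sqrt\nu|v_1|\in C_I$.

Take a standard normal vector in $\R^{\nu+1}$. For each $v\in\cV$ and each $\ell$ in the type of $v$, include in $\Pi_\ell$ a predictor equal to the inner product of that normal vector with $v$. Then $p\le k|\cV|$, so $\log p\le(1+\ve)n\log n$ for large $n$.

The $t$-statistic attached to $v$ is $\sqrt\nu\ip zv/|Wv|$, where $z$ and the $\nu\times(\nu+1)$ matrix $W$ are standard normal. Say that $v$ \emph{exceeds} if $|\ip zv|>c|Wv|$. Let $\xi$ be a unit kernel vector of $W$. Then $|\ip z\xi|$ is distributed as $|N(0,1)|$, and $\sqrt\nu|\xi_1|$ converges in distribution to $|N(0,1)|$.

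First, some point of $\cV$ exceeds with probability tending to one. For the point $v$ nearest to $\xi$,
\[
c|Wv|\le c\,\nu^{-1-2\delta}\|W\|_\op=O_p(\nu^{-\delta}),\qquad|\ip zv|\ge|\ip z\xi|-o_p(1).
\]

Second, with probability tending to one, every unit vector that exceeds has the same type as $\xi$. To see this, let $W^+=W^\top(WW^\top)^{-1}$. Each diagonal entry of $(WW^\top)^{-1}$ is distributed as $1/\chi^2(2)$, which is larger than $x$ with probability at most $1/(2x)$. Truncating these entries at $\nu^2$ shows that $\|W^+\|_F^2=O_p(\nu\log\nu)$. Let $e_1$ be the first coordinate vector. Independence of $z$ and rotation invariance of $W$ give, respectively,
\[
|(W^+)^\top z|^2=O_p(\nu\log\nu),\qquad|(W^+)^\top e_1|^2=O_p(\log\nu).
\]
Write a unit vector as $v=a\xi+W^+y$, where $y=Wv$ and $a^2=1-|W^+y|^2$. If $v$ exceeds, then
\[
c|y|\le|\ip z\xi|+|(W^+)^\top z|\,|y| .
\]
Since $|(W^+)^\top z|=o_p(c)$, we get $|y|=O_p(1/c)$, uniformly over such $v$. It follows that $|W^+y|=o_p(1)$ and $|\ip{e_1}{W^+y}|=o_p(\nu^{-1/2})$. Hence $\sqrt\nu|v_1|=\sqrt\nu|\xi_1|+o_p(1)$ uniformly. The limit law of $\sqrt\nu|\xi_1|$ puts no mass on the endpoints of the intervals, and the claim follows.

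Put $\tau=c^2/(1+c^2)$. The two claims show that, with probability tending to one, the set $\{\ell:M_\ell>\tau\}$ is the type of $\xi$. This set therefore converges in distribution to $\pi$. In particular $P(M_\ell>\tau)\goes\alpha_\ell$, and each $\Pi_\ell$ is nonempty for large $n$.

Finally, one of the events $\{M_\ell>\tau\}$ and $\{M_\ell>\tau_\ell\}$ contains the other, and the second has probability $\alpha_\ell$. So their symmetric difference has probability tending to zero, and $\tau$ may be replaced by $\tau_\ell$. \qed

\begin{thebibliography}{99}
\bibitem{ball1993} K. Ball. The reverse isoperimetric problem for Gaussian measure. {\it Discrete Comput. Geom.} 10 (1993), 411--420.
\bibitem{cheng2018} Y.-H. Cheng, T.-M. Huang and S.-Y. Huang. Random partitioning and distribution-based thresholding for iterative variable screening in high dimensions. arXiv:1801.00105, 2018.
\bibitem{cck2017} V. Chernozhukov, D. Chetverikov and K. Kato. Central limit theorems and bootstrap in high dimensions. {\it Ann. Probab.} 45 (2017), 2309--2352.
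\bibitem{edelmann2023} D. Edelmann, D. Richards and T. Royen. Product inequalities for multivariate Gaussian, gamma, and positively upper orthant dependent distributions. arXiv:2204.06220, 2022.
\bibitem{fan2008} J. Fan and J. Lv. Sure independence screening for ultrahigh dimensional feature space. {\it J. R. Stat. Soc. Ser. B} 70 (2008), 849--911.
\bibitem{fan2018} J. Fan, Q.-M. Shao and W.-X. Zhou. Are discoveries spurious? Distributions of maximum spurious correlations and their applications. {\it Ann. Statist.} 46 (2018), 989--1017.
\bibitem{halko2011} N. Halko, P. G. Martinsson and J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. {\it SIAM Rev.} 53 (2011), 217--288.
\bibitem{jin2026} J. Jin, Z. T. Ke and J. Wang. Applications of Royen's Gaussian correlation inequality in high-dimensional testing. arXiv:2610.15188, 2026.
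\bibitem{khatri1967} C. G. Khatri. On certain inequalities for normal distributions and their applications to simultaneous confidence bounds. {\it Ann. Math. Statist.} 38 (1967), 1853--1867.
\bibitem{kos2008} A. R. Klivans, R. O'Donnell and R. A. Servedio. Learning geometric concepts via Gaussian surface area. {\it Proc. 49th IEEE FOCS} (2008), 541--550.
\bibitem{langsrud2005} {\O}. Langsrud. Rotation tests. {\it Stat. Comput.} 15 (2005), 53--60.
\bibitem{ledoux1994} M. Ledoux. Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. {\it Bull. Sci. Math.} 118 (1994), 485--510.
\bibitem{nazarov2003} F. Nazarov. On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. In {\it Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807, Springer, 2003, 169--187.
\bibitem{ouimet2026} F. Ouimet and D. Greaves. A proof of the strong Gaussian product inequality conjecture. arXiv:2609.20234, 2026.
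\bibitem{prekopa1973} A. Pr\'ekopa. On logarithmic concave measures and functions. {\it Acta Sci. Math. (Szeged)} 34 (1973), 335--343.
\bibitem{royen2014} T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. {\it Far East J. Theor. Stat.} 48 (2014), 139--145.
\bibitem{sidak1967} Z. \v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. {\it J. Amer. Statist. Assoc.} 62 (1967), 626--633.
\bibitem{sidak1971} Z. \v{S}id\'ak. On probabilities of rectangles in multivariate Student distributions: their dependence on correlations. {\it Ann. Math. Statist.} 42 (1971), 169--175.
\bibitem{wang2026} H. Wang. A subharmonicity principle with applications to product inequalities. arXiv:2611.40994, 2026.
\bibitem{wei2026} Z. Wei. Uniform FDR consistency of the Benjamini--Hochberg procedure under Gaussian dependence. arXiv:2611.40273, 2026.
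\bibitem{westfall1993} P. H. Westfall and S. S. Young. {\it Resampling-Based Multiple Testing}. Wiley, 1993.
\end{thebibliography}
\end{document}
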